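# CAUSAL IDENTIFICATION UNDER HIDDEN COEFFICIENT MODULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a state moves both the coefficients and the noise scales of a linear causal model, pooled discovery methods can return the wrong arrows. The known curvature repair needs the state to be measured. We identify the graph from the pooled distribution alone, with a hidden state of any dimension. We assume that coefficients keep their signs, that log coefficients and log scales have jointly Gaussian tails, and that edges are unbalanced. The ancestor relation is then identified for all sufficiently smooth, light-tailed innovation densities that are positive at the origin, even when the innovations are dependent. If each innovation has conditional mean zero given those of its non-descendants, the DAG is identified. For a Gaussian state and exponential-power innovations, including Gaussian, Laplace and uniform ones, sinks minimize a contrast of three moments of the pooled density along a coordinate axis. For Gaussian innovations this gives a recursive estimator with a finite-sample guarantee. With a scalar Gaussian volatility state, a fixed number of variables and imbalance $\eta$, it needs $O(\eta^{-4-\epsilon})$ observations for any $\epsilon>0$, while order $\eta^{-4}$ is necessary even with a measured state. Under Gaussian innovations, identification also holds for a scalar volatility state of unknown law with at least three support points. This last extension fails for two-dimensional states.

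## 1 INTRODUCTION

Linear causal discovery usually relies on coefficients that stay fixed. Direction is then read from non-Gaussian errors (Shimizu et al., 2006), changing variances (Rigobon, 2003) or mean independence (Mesters et al., 2026). Anonymous (2026) showed that a coefficient which moves with the volatility state can reverse DirectLiNGAM (Shimizu et al., 2011). That paper also showed that log-affine modulation identifies the DAG from three state-conditional covariances. Its criterion requires the state to be measured on the correct coordinate. With a proxy computed from the outcomes, its fixed-window estimator falls to about chance on the main benchmark. Does pooling destroy the information about direction, or do the pooled methods only misread it?

We show that the information survives pooling, in a model class that contains that benchmark with Gaussian innovations. We use no labels, groups, proxies or time order. The argument does not recover the state or the conditional covariances. Indeed, once the state has two dimensions, the same unlabelled covariances can be log-affine in both directions.

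Our first result leaves the joint innovation law unspecified, apart from smoothness, light tails and positivity at the origin. A source is one random scale times one innovation. If the log scale has Gaussian tails, its large values make the marginal density heavy at infinity, and its small values make the density rough at zero, by exactly the same amount. A non-source with an unbalanced incoming edge contains two different random scales. Either one can make it large, but both must be small to make it rough. This asymmetry detects sources, and conditioning on a source being zero removes it from the model.

Our second result gives a criterion of finite order when the state is Gaussian and the innovations are exponential-power. Along the $j$th coordinate axis, the pooled density encodes the law of a convex function of the state. That function is affine for a sink. Its curvature, which cannot be observed, becomes a skewness, which can. For a scalar Gaussian volatility state and Gaussian innovations, the resulting estimator has the optimal sample exponent near balance, and this exponent is the same as with a measured state.

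Section 2 sets up the model, Section 3 gives the two criteria, Section 4 the estimator and its limits, and Section 5 the role of the state law. All proofs are in Appendix A.

## 2 HIDDEN COEFFICIENT MODULATION

We treat the mechanism itself as the hidden state.

**Assumption 1 (hidden modulation).** Let $G$ be a DAG on $[d]$. The observation satisfies

$$X=BX+DZ,\qquad D=\operatorname{diag}(\sigma_1,\dots,\sigma_d),\quad \sigma_i>0, \tag{1}$$

where $(B,D)$ is random, unobserved and independent of the innovation vector $Z$. If $j\to i$, then $B_{ij}$ is nonzero with a nonrandom sign. Otherwise $B_{ij}=0$.

Collect all $\log\sigma_i$ and, over the edges, all $\log|B_{ij}|$ in a vector $\theta$. The *pooled law* is the law of $X$.

**Assumption 2 (Gaussian tails).** The function $K(t)=\log\mathbb E e^{t\cdot\theta}$ is finite everywhere. For some positive semidefinite $\Gamma$,

$$K(t)=\tfrac12t^\top\Gamma t+o(|t|^2)\qquad\text{as }|t|\to\infty .$$

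This holds when coefficients and variances are log-affine in a Gaussian state of any dimension. It still holds after adding to $\theta$ a bounded perturbation with arbitrary dependence. The matrix $\Gamma$ is unknown and may be singular.

For an edge $j\to i$, write its log signal-to-noise ratio as $\log(B_{ij}^2\sigma_j^2/\sigma_i^2)=u_{ij}\cdot\theta$. Its *imbalance* is

$$\eta_{ij}=(u_{ij}^\top\Gamma u_{ij})^{1/2}.$$

**Assumption 3 (separation).** $\eta_{ij}>0$ whenever the edge $j\to i$ is the only directed path from $j$ to $i$.

The basic example is the scalar model

$$B_{ij}=\beta_{ij}e^{\kappa_{ij}V},\qquad \sigma_i^2=\nu_ie^{a_iV}. \tag{2}$$

For $V\sim N(0,1)$ it has $\eta_{ij}=|2\kappa_{ij}-a_i+a_j|$, and Assumption 3 is the weak separation condition of Anonymous (2026). The benchmark of that paper also multiplies $\sigma_i^2$ by $e^{U_i/2}$, with independent standard Gaussian $U_i$. This adds $1/2$ to every $\eta_{ij}^2$, so the benchmark is separated at every modulation level, including zero.

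A set $R$ is *ancestral* if it is closed under taking parents. For such a set, put $W_R=D_{RR}^{-1}(I-B_{RR})$ and let $w_{R,j}$ be its column $j$. If $Z_R$ has density $f_R$, then $X_R$ has density

$$p_R(x)=\mathbb E\Big[\prod_{i\in R}\sigma_i^{-1}\,f_R(W_Rx)\Big]. \tag{3}$$

## 3 IDENTIFICATION FROM THE POOLED LAW

We first identify the graph with an unknown innovation law. We then restrict that law to obtain a criterion based on three moments.

### 3.1 A TAIL CRITERION FOR SOURCES

For a smooth function $f$, put $\|f\|_m=\max_{|\alpha|\le m}\sup_z(1+|z|)^m|\partial^\alpha f(z)|$. Call a density *tame* if

$$f(0)>0\qquad\text{and}\qquad \log\|f\|_m=o(m^2).$$

Nondegenerate Gaussian densities and their finite mixtures are tame. So is the density of any bounded or sub-exponential vector plus an independent nondegenerate Gaussian vector, however small. Tameness does not require independent coordinates, so the innovations may share hidden causes.

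For a real variable $Y$ with characteristic function $\varphi_Y$, define

$$\operatorname{tail}(Y)=\limsup_{x\to\infty}\frac2{x^2}\log\mathbb E|Y|^x,\qquad
\operatorname{rough}(Y)=\limsup_{x\to\infty}\frac2{x^2}\log\int_0^\infty\omega^{x-1}|\varphi_Y(\omega)|\,d\omega .$$

**Lemma 1 (tail–roughness gap).** *Suppose Assumptions 1–2 hold and $Z$ has a tame density. If $j$ is a source, then $\operatorname{tail}(X_j)=\operatorname{rough}(X_j)$. If an edge $k\to j$ is the only directed path from $k$ to $j$, then*

$$\operatorname{tail}(X_j)-\operatorname{rough}(X_j)\ge\eta_{jk}^2/16 .$$

**Theorem 2 (identification with unknown innovations).** *Let two models, on DAGs $G$ and $G'$, satisfy Assumptions 1–2 with tame innovation densities and have the same pooled law. Suppose the first satisfies Assumption 3.*

*(i) Every topological order of $G'$ is a topological order of $G$. If both models satisfy Assumption 3, they have the same ancestor relation.*

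*(ii) Suppose that in each model $\mathbb E[Z_i\mid Z_{\mathrm{nd}(i)}]=0$ for every $i$, where $\mathrm{nd}(i)$ is the set of non-descendants other than $i$. Then $G'=G$ and the edge signs agree, whether or not the second model is separated.*

The two models may differ in their state dimensions, state laws and innovation laws. No faithfulness or genericity condition is needed.

**Why the recursion works.** Regression cannot remove a source, because its coefficients are random. Conditioning on the source being zero does remove it. The other variables then follow the model on the smaller graph, with an exponentially tilted law for $\theta$. Tilting leaves $\Gamma$ unchanged, so Lemma 1 applies again.

### 3.2 A SKEWNESS CRITERION FOR SINKS

**Assumption 4 (Gaussian state, exponential-power innovations).** The vector $\theta$ is Gaussian, possibly degenerate, and $Z=S\widetilde Z$. The $\widetilde Z_i$ are i.i.d., either with density proportional to $e^{-|z|^q}$ for some $q\in(0,\infty)$, or uniform on $[-1,1]$, which we label $q=\infty$. The scalar $S>0$ is independent of $(\widetilde Z,\theta)$, and $\mathbb E(S^2+S^{-d})<\infty$.

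Neither $q$ nor the law of the common scale $S$ is known. For an ancestral set $R$ and distinct $j,s\in R$, define

$$I_{R,j}(k)=\int|t|^kp_R(te_j)\,dt\quad(k=0,1,2),\qquad
\Psi_{R,sj}=\iint ty\,p_R(te_j+ye_s)\,dt\,dy, \tag{4}$$

where $e_j$ is a coordinate vector. The ordering statistic is

$$J_{R,j}=3\log I_{R,j}(1)-3\log I_{R,j}(0)-\log I_{R,j}(2). \tag{5}$$

Let $\ell_{R,j}=\log\|w_{R,j}\|_q$. For $q=2$ this is half the log precision diagonal, up to a term common to all nodes. Write $\widetilde{\mathbb E}$ for expectation under the law of $\theta$ reweighted by $\prod_{i\in R}\sigma_i^{-1}$.

**Lemma 3 (axis moments).** *Under Assumptions 1 and 4, there is a number $J_R^0$ such that, for all $j\in R$,*

$$J_{R,j}-J_R^0=\Lambda(0)-3\Lambda(-1)+3\Lambda(-2)-\Lambda(-3),\qquad \Lambda(\lambda)=\log\widetilde{\mathbb E}e^{\lambda\ell_{R,j}}. \tag{6}$$

*This quantity is nonnegative. It is zero for a sink of $G[R]$, and positive if $j$ has a child $i\in R$ with $\eta_{ij}>0$.*

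The right side of (6) is a third difference of a cumulant generating function. It therefore equals the third cumulant of $\ell_{R,j}$ under some exponential tilt. Its sign comes from a Gaussian convexity inequality of Chen (2024).

**Theorem 4 (identification from axis moments).** *Under Assumptions 1, 3 and 4, for every ancestral $R$:*

*(i) a node minimizes $J_{R,j}$ if and only if it is a sink of $G[R]$;*

*(ii) for a sink $s$ of $G[R]$, $\Psi_{R,sj}$ has the sign of $B_{sj}$, and so vanishes exactly when $j$ is not a parent of $s$.*

*Every model satisfying Assumptions 1 and 4 with the same pooled law has the same DAG and edge signs. That model may use a different $q$ and need not be separated.*

## 4 ESTIMATION AND STATISTICAL LIMITS

Fix an integer $b\ge1$ and a bounded kernel $H$ supported on $[-1,1]$, with $\int H=1$ and $\int u^kH(u)\,du=0$ for $1\le k<b$. Given $n\ge2$ observations, put $h=n^{-1/(2b+d)}$ and

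$$\langle\phi\rangle_T=\frac1n\sum_{t=1}^n\phi(X_t)\prod_{i\in T}\frac1hH\Big(\frac{X_{t,i}}h\Big).$$

**Algorithm 1** Axis-moment ordering and pruning

1. Set $R\leftarrow[d]$ and let $\widehat G$ have no edges.
2. **While** $|R|\ge2$:
   - a. Compute $\widehat I_j(k)=\langle|x_j|^k\rangle_{R\setminus\{j\}}$ for $j\in R$ and $k=0,1,2$.
   - b. Form $\widehat J_j$ by (5), using $+\infty$ if an estimate is not positive. Choose a minimizer $s$.
   - c. For $j\in R\setminus\{s\}$, add $j\to s$ if $|\langle x_sx_j\rangle_{R\setminus\{s,j\}}|>1/\log n$.
   - d. Remove $s$ from $R$.
3. **Return** $\widehat G$.

The algorithm uses $O(nd^3)$ operations.

### 4.1 RECOVERY WITHOUT THE STATE

Let $\gamma$ be the smallest value of $J_{R,j}-J_R^0$ over ancestral $R$ and non-sinks $j$ of $G[R]$, truncated above at $1$.

**Theorem 5 (finite-sample recovery).** *Suppose each $X_t$ satisfies Assumptions 1 and 3. Let the $Z_t$ be i.i.d. $N(0,I)$ and independent of the stationary sequence $(\theta_t)$. Let $\theta_t$ be Gaussian with $|\mathbb E\theta_t|\le L$ and $\|\Gamma\|\le L$. Suppose the maximal correlations $\rho_t$ between $\theta_0$ and $\theta_t$ satisfy $\sum_{t\ge1}\rho_t\le L$. For $\epsilon\in(0,1)$ and $b\ge d/\epsilon$,*

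$$\mathbb P(\widehat G\ne G)\le C\gamma^{-2}n^{-1+\epsilon},$$

*where $C$ depends only on $d,L,\epsilon,b$ and $H$.*

If $\theta_t$ is affine in independent Gaussian AR(1) processes, $\rho_t$ decays geometrically. Theorem 5 therefore covers each Gaussian-innovation model in the benchmark of Anonymous (2026), including its persistent states. The constant can grow quickly with $d$, and we make no claim about that benchmark's sample size.

### 4.2 THE COST OF HIDING THE STATE

For $d\ge2$, $L\ge2$ and $0<\eta\le1/2$, let $\mathcal M(\eta)$ consist of the models (2) with $V\sim N(0,1)$, $Z\sim N(0,I)$ and

$$1/L\le|\beta_{ij}|,\nu_i,a_i\le L,\qquad|\kappa_{ij}|\le L,\qquad\eta_{ij}\ge\eta$$

for all nodes and edges. Observations are independent.

**Theorem 6 (the imbalance exponent is unchanged).** *There are constants $c,C'>0$, depending only on $d$ and $L$, for which the following hold.*

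*(i) Every model in $\mathcal M(\eta)$ has $\gamma\ge c\eta^2$. Hence Algorithm 1 with $b\ge d/\epsilon$ has error probability $O(\eta^{-4}n^{-1+\epsilon})$, uniformly on $\mathcal M(\eta)$.*

*(ii) Every estimator, even one that also observes $V_1,\dots,V_n$, has error probability at least $\frac12-C'\sqrt{n\eta^4}$ on some model in $\mathcal M(\eta)$.*

At fixed $d$ and a fixed error level below $1/2$, the minimax sample size is thus $\eta^{-4+o(1)}$, with or without the state.

### 4.3 UNKNOWN INNOVATIONS

Theorem 2 uses moments of unbounded order and gives no rate. It does yield consistency.

**Corollary 7 (eventual recovery).** *There is one estimator from i.i.d. pooled observations with the following property. For every model satisfying Assumptions 1 and 3 with Gaussian $\theta$, $f(0)>0$ and $\log\|f\|_m=O(m\log m)$, it almost surely returns the ancestor relation of $G$ for all large $n$.*

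## 5 WHAT MUST BE KNOWN ABOUT THE STATE

Assumptions 2–3 exclude bounded states. A scalar volatility state can be treated without Gaussian tails.

**Theorem 8 (scalar state of unknown law).** *Consider two models of the form (1)–(2) with $Z\sim N(0,I)$, all $a_i>0$ and $\mathbb E|X|^2<\infty$. Their state laws are otherwise arbitrary. Suppose that in the first model $V$ has at least three support points and $2\kappa_{ij}\ne a_i-a_j$ on every edge. If the pooled laws agree, the models have the same DAG and the same law of $(B,D)$. They therefore have the same interventional distributions.*

The next result marks the limits of the identification theorems.

**Proposition 9 (limits).**

*(a) Two Gaussian-innovation models on two variables can have opposite arrows and the same law of the conditional covariance, although each is log-affine in a two-dimensional state and has a nonconstant signal-to-noise ratio. One of the states can be Gaussian.*

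*(b) Theorem 2(i) fails if $o(m^2)$ is replaced by $O(m^2)$ in the definition of tameness.*

*(c) Theorem 2(ii) fails without its conditional-mean assumption, even if both models are separated.*

Separation cannot be dropped either: a fully balanced conditionally Gaussian model can be rewritten in any variable order (Anonymous, 2026, Proposition 8).

## 6 RELATED WORK

**Changing mechanisms.** The closest work is Anonymous (2026). The log-affine model, the imbalance, the convexity of log precision diagonals and the pair of models behind Theorem 6(ii) come from that paper. Its identification theorem needs a measured scalar state, but uses only conditional second moments and allows an arbitrary common variance profile. Zhou et al. (2022; 2023) let coefficients depend on an observed or latent covariate while the noise covariance stays constant. Huang et al. (2019) use the temporal dynamics of coefficients and variances. Hulsman et al. (2026) identify finitely many hidden regimes. Bruni & Koch (1985) study continuous mixtures of unknown Gaussians. The unmixing step behind Theorem 8 is proved directly below.

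**Dependent innovations.** Mesters et al. (2026) prove generic identification under mean independence with fixed coefficients. The condition in Theorem 2(ii) is a joint version of theirs. Zou et al. (2026) allow hidden confounding, using fixed coefficients and observed variables that drive the heteroskedasticity. Order-invariant stochastic-volatility models also keep the impact matrix fixed (Chan et al., 2021). Theorem 2(i) allows random coefficients, hidden volatility and confounded innovations together.

**Tails and orderings.** Gnecco et al. (2021) orient fixed-coefficient models from joint extremes of heavy-tailed errors, whereas Lemma 1 compares two properties of a single marginal. Removing sinks by precision diagonals goes back to Ghoshal & Honorio (2018). The shared-sink induction in Theorem 4 follows Zhou et al. (2023) and Anonymous (2026). Corollary 7 uses the closed-set argument of Dembo & Peres (1994).

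## 7 CONCLUSION

Under separated modulation with Gaussian tails and tame innovations, the pooled law determines the causal order, even where standard pooled scores reverse it. With a Gaussian state and exponential-power innovations, three axis moments per node locate the sinks. For a scalar Gaussian volatility state with Gaussian innovations, measuring the state does not improve the sample exponent near balance. We leave open the dependence on $d$, coefficients that change sign, and identification of the full law of $\theta$ for vector states.

## A PROOFS FOR IDENTIFICATION AND ESTIMATION

### A.1 PROOF OF LEMMA 1

*Step 1: consequences of tameness.* The bound $f(z)\le\|f\|_m(1+|z|)^{-m}$ gives $\mathbb E|Z|^x\le e^{o(x^2)}$. It also bounds the integral of $f$ over every hyperplane by one constant. The densities of $y\cdot Z$ with $|y|=1$ are therefore uniformly bounded. So there is $c>0$ with $\mathbb P(|y\cdot Z|\ge c)\ge1/2$ for every unit vector $y$.

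Integration by parts gives $|t_i|^m|\varphi_Z(t)|\le\int|\partial_i^mf|\le C_d\|f\|_{m+d+1}$. Hence $|\varphi_Z(t)|\le e^{o(m^2)}(1+|t|)^{-m}$. Taking $m=\lceil x\rceil+1$ for $x\ge1$ yields

$$\sup_{|y|=1}\int_0^\infty\omega^{x-1}|\varphi_Z(\omega y)|\,d\omega\le e^{o(x^2)}. \tag{7}$$

Write $X_j=r\cdot Z$, where $r$ is row $j$ of $(I-B)^{-1}D$. It is independent of $Z$, and $r_j=\sigma_j>0$. Conditioning on $r$ and rescaling $\omega$ gives

$$\tfrac12c^x\,\mathbb E|r|^x\le\mathbb E|X_j|^x\le e^{o(x^2)}\mathbb E|r|^x,\qquad
\int_0^\infty\omega^{x-1}|\varphi_{X_j}(\omega)|\,d\omega\le e^{o(x^2)}\mathbb E|r|^{-x}. \tag{8}$$

*Step 2: non-sources.* If $k\to j$ is the only directed path from $k$ to $j$, then $r_k=B_{jk}\sigma_k$. Write $\log r_j=u\cdot\theta$ and $\log|r_k|=u'\cdot\theta$, so that $u'-u=u_{jk}/2$. Put $\bar u=(u+u')/2$. Then

$$|r|\ge\max(e^{u\cdot\theta},e^{u'\cdot\theta})\ge e^{\bar u\cdot\theta}.$$

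By (8) and Assumption 2, $\operatorname{tail}(X_j)\ge\frac12(u^\top\Gamma u+u'^\top\Gamma u')$ and $\operatorname{rough}(X_j)\le\bar u^\top\Gamma\bar u$. These bounds differ by

$$\tfrac12(u^\top\Gamma u+u'^\top\Gamma u')-\bar u^\top\Gamma\bar u=\tfrac14(u'-u)^\top\Gamma(u'-u)=\eta_{jk}^2/16. \tag{9}$$

*Step 3: sources.* Now $r=\sigma_je_j$. Put $g=u^\top\Gamma u$. By (8), $\operatorname{tail}(X_j)=g$ and $\operatorname{rough}(X_j)\le g$. Suppose the last inequality is strict, and define

$$M(z)=\int_0^\infty\omega^{z-1}\varphi_{Z_j}(\omega)\,d\omega,\qquad\operatorname{Re}z>0 .$$

This function is holomorphic. It is not identically zero, since $xM(x)\to1$ as $x\downarrow0$. Fubini's theorem gives

$$\int_0^\infty\omega^{x-1}\varphi_{X_j}(\omega)\,d\omega=M(x)\,\mathbb E\sigma_j^{-x}=M(x)e^{gx^2/2+o(x^2)}.$$

The supposed strict inequality thus implies $|M(x)|\le e^{-c'x^2}$ for some $c'>0$ and all large real $x$.

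On the closed upper half-plane put $F(\zeta)=M(1+\sqrt\zeta)$, with the square root in the first quadrant. It is continuous there and holomorphic inside. By (7), $|F(\zeta)|\le C_\delta e^{\delta|\zeta|}$ for every $\delta>0$. It is bounded on the negative axis, where $\operatorname{Re}(1+\sqrt\zeta)=1$. For large positive $t$ it satisfies $|F(t)|\le e^{-c't}$.

By the Phragmén–Lindelöf theorem, a function of exponential type zero in a half-plane that is bounded on the boundary is bounded. A bounded holomorphic function that is continuous up to the boundary and not identically zero satisfies $\int\log|F(t)|/(1+t^2)\,dt>-\infty$. Both facts are in Koosis (1988, Chapter III). The decay on the positive axis makes this integral $-\infty$, a contradiction. □

### A.2 READING THE PARENTS OF A SINK

This computation serves both Theorem 2(ii) and Theorem 4(ii). Let $s$ be a sink of $G[R]$ with $R$ ancestral. Put $P=R\setminus\{s\}$ and take $j\in P$. Insert (3) into (4) and substitute $y=B_{sj}t+\sigma_sz$:

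$$\Psi_{R,sj}=\mathbb E\Big[\prod_{i\in P}\sigma_i^{-1}\iint t\,(B_{sj}t+\sigma_sz)\,f_R(tw_{P,j},z)\,dz\,dt\Big].$$

Entry $j$ of $w_{P,j}$ is $1/\sigma_j$. For either innovation class, the double integral of the absolute value is therefore at most $C(|B_{sj}|\sigma_j^3+\sigma_s\sigma_j^2)$. Under Assumption 4 the constant involves $\mathbb ES^{4-|R|}<\infty$. All exponential moments of $\theta$ are finite, so Fubini's theorem applies.

Next, $\int zf_R(z_P,z)\,dz=0$ for every $z_P$. Under Assumption 4 this holds by symmetry. In Theorem 2(ii) it holds almost everywhere because $P\subseteq\mathrm{nd}(s)$, and then everywhere by continuity. Consequently

$$\Psi_{R,sj}=\mathbb E\Big[B_{sj}\prod_{i\in P}\sigma_i^{-1}\int t^2f_P(tw_{P,j})\,dt\Big]. \tag{10}$$

The inner integral is positive, since $f_P$ is positive near the origin. Thus $\Psi_{R,sj}$ has the sign of $B_{sj}$.

### A.3 PROOF OF THEOREM 2

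Marginals of a tame density are tame. So are its normalized restrictions to coordinate subspaces. By dominated convergence the densities (3) are continuous, so the pooled law determines them pointwise.

*Conditioning on zero.* Let $A$ be a proper ancestral set and $T=[d]\setminus A$. Setting $x_A=0$ in (3) gives

$$p_{[d]}(0,x_T)=\mathbb E\Big[\prod_{i\in A}\sigma_i^{-1}\prod_{i\in T}\sigma_i^{-1}\,f\big(0,D_{TT}^{-1}(I-B_{TT})x_T\big)\Big].$$

After normalization, this is the pooled density of a model on $G[T]$. Its innovation density is proportional to $f(0,\cdot)$ and is tame. Its mechanism law is reweighted by $\prod_{i\in A}\sigma_i^{-1}=e^{t_A\cdot\theta}$, for a fixed vector $t_A$. The reweighted cumulant generating function is

$$K(t+t_A)-K(t_A)=\tfrac12t^\top\Gamma t+o(|t|^2).$$

So the smaller model satisfies Assumptions 1–2, and its edges keep their imbalances.

*(i)* Fix a topological order of $G'$. We show by induction that its initial segments are ancestral in $G$. Suppose the segment $A$ is ancestral in $G$, and let $j$ be the next node. Condition both models on $X_A=0$ as above. The two conditioned laws agree. Since $j$ is a source of $G'[T]$, Lemma 1 gives $\operatorname{tail}(X_j)=\operatorname{rough}(X_j)$ under this law.

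Suppose $j$ has a parent in $G[T]$. Let $k$ be the last such parent in some topological order of $G$. Every descendant of $k$ lies in $T$, because $A$ is ancestral. A longer path from $k$ to $j$ would therefore pass through a later parent of $j$ in $T$. Hence $k\to j$ is the only directed path from $k$ to $j$ in $G$. Assumption 3 and Lemma 1 give $\operatorname{tail}(X_j)>\operatorname{rough}(X_j)$, a contradiction. So $A\cup\{j\}$ is ancestral in $G$.

If both models are separated, symmetry shows that they have the same topological orders. These determine the ancestor relation.

*(ii)* By (i) the graphs have a common topological order. For each node $s$, let $R$ consist of $s$ and its predecessors in that order. The numbers $\Psi_{R,sj}$ depend only on the pooled law. By (10) they give the parents of $s$ and the edge signs in both models. □

### A.4 PROOF OF LEMMA 3

Put $\psi(r)=e^{-r^q}$, or $\psi(r)=\mathbf 1\{r\le1\}$ if $q=\infty$. Then $f_R(z)$ is proportional to $\mathbb E[S^{-|R|}\psi(\|z\|_q/S)]$.

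For finite $q$, the density (3) is continuous. For $q=\infty$, the set $\{x:\|W_Rx\|_\infty=S\}$ is null in every coordinate axis and plane. Fubini's theorem and dominated convergence then show that (3) is continuous at almost every point of each such subspace. In both cases the pooled law determines the integrals (4).

Substituting $r=|t|\,\|w_{R,j}\|_q/S$ gives

$$I_{R,j}(k)=c_{R,k}\,\widetilde{\mathbb E}e^{-(k+1)\ell_{R,j}},\qquad
c_{R,k}\propto\mathbb ES^{k+1-|R|}\int_0^\infty r^k\psi(r)\,dr .$$

The constants are positive, finite and independent of $j$. Since $\Lambda(0)=0$, this proves (6).

*The sign.* Under $\widetilde{\mathbb E}$, the vector $\theta$ is Gaussian with a shifted mean and the same covariance $\Gamma$. For finite $q$,

$$\ell_{R,j}=\frac1q\log\Big(\sigma_j^{-q}+\sum_{i\in R:\,j\to i}|B_{ij}|^q\sigma_i^{-q}\Big). \tag{11}$$

For $q=\infty$ it is the maximum of the corresponding linear forms in $\theta$. In either case it is convex and Lipschitz in $\theta$.

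Chen (2024, Theorem 1) proves the following. If $\xi$ is a standard Gaussian vector, $F$ is convex, and $\mathbb Ee^{\lambda F(\xi)}<\infty$ for all $\lambda>0$, then $\lambda^{-1}\log\mathbb Ee^{\lambda F(\xi)}$ is convex in $\lambda\in\mathbb R$. Thus $\Phi(\lambda)=\Lambda(\lambda)/\lambda$ is convex, and (6) equals

$$3\,[\Phi(-1)+\Phi(-3)-2\Phi(-2)]\ge0 .$$

For a sink, $\ell_{R,j}=-\log\sigma_j$ is Gaussian. Then $\Phi$ is affine and equality holds.

*Strictness.* Suppose equality holds and $j$ has a child $i\in R$. Convexity makes $\Phi$ affine on $[-3,-1]$. Since $\Lambda$ is real analytic on $\mathbb R$, it is a polynomial of degree at most two. In particular $\Lambda(x)-\Lambda(-x)=O(x)$.

Write $-\log\sigma_j=u\cdot\theta$ and $\log(|B_{ij}|/\sigma_i)=u'\cdot\theta$, so that $u'-u=u_{ij}/2$. We have $\ell_{R,j}\ge\max(u\cdot\theta,u'\cdot\theta)\ge\frac12(u+u')\cdot\theta$. Use the first inequality to bound $\Lambda(x)$ from below and the second to bound $\Lambda(-x)$ from above. The computation (9) gives

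$$\Lambda(x)-\Lambda(-x)\ge\eta_{ij}^2x^2/32-O(x)\qquad(x\to\infty).$$

Hence $\eta_{ij}=0$. □

### A.5 PROOF OF THEOREM 4

Let $j$ be a non-sink of $G[R]$, and let $i$ be its first child in $R$ in a topological order. A longer path from $j$ to $i$ would begin with an earlier child, which would belong to the ancestral set $R$. So $j\to i$ is the only such path, and $\eta_{ij}>0$. Lemma 3 now gives (i), and (10) gives (ii).

Consider an alternative model on $G'$, and let $R$ be ancestral in both graphs. A sink $s$ of $G'[R]$ minimizes $J_{R,j}$ by Lemma 3, which does not require separation. By (i), $s$ is a sink of $G[R]$. By (10), it has the same parents and signs in both models. The set $R\setminus\{s\}$ is again ancestral in both, so induction from $R=[d]$ finishes the proof. □

### A.6 PROOF OF THEOREM 5

Constants may depend on $d,L,\epsilon,b$ and $H$. Standard Gaussian innovations satisfy Assumption 4 with $q=2$ and constant $S$.

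*Step 1: smoothness.* Fix an ancestral $R$. For $|\alpha|\le b$, the conditional Gaussian density satisfies

$$|\partial^\alpha p_R(x\mid\theta)|\le C\|W_R\|^{|R|+|\alpha|}\exp\big(-|x|^2/(4\|W_R^{-1}\|^2)\big).$$

The entries of $W_R$ and $W_R^{-1}$ are polynomials in the $B_{ij}$ and $\sigma_i^{\pm1}$. Each of their moments is therefore bounded uniformly over the class.

Let $(\phi,T)$ be a pair that the algorithm can use on $R$. Then $\phi$ depends only on $x_{R\setminus T}$ and has polynomial growth. It follows that

$$g_\phi(y)=\int\phi(x_{R\setminus T})\,p_R(x_{R\setminus T},y)\,dx_{R\setminus T}$$

has uniformly bounded derivatives up to order $b$, and that $g_{\phi^2}$ is uniformly bounded. The target of $\langle\phi\rangle_T$ is $g_\phi(0)$.

*Step 2: estimation error.* Taylor's theorem and the moment conditions on $H$ bound the bias by $Ch^b$. Each summand $Y_t$ of $\langle\phi\rangle_T$ has variance at most $Ch^{-d}$. Because the innovations are independent over time and independent of the states, for $t\ge1$,

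$$|\operatorname{Cov}(Y_0,Y_t)|=\big|\operatorname{Cov}(\mathbb E[Y_0\mid\theta_0],\mathbb E[Y_t\mid\theta_t])\big|\le\rho_t\operatorname{Var}Y_0 .$$

The mean squared error is thus at most

$$C(h^{2b}+n^{-1}h^{-d})\le Cn^{-2b/(2b+d)}\le Cn^{-1+\epsilon/2}.$$

*Step 3: recursion.* There are finitely many signed DAGs, and $(\mathbb E\theta,\Gamma)$ ranges over a compact set. By continuity and (10), there is $\zeta>0$ that bounds from below every $I_{R,j}(k)$, and every $|\Psi_{R,sj}|$ for a parent $j$ of a sink $s$.

Consider the event that all estimates, for all ancestral $R$, are within $\min\{c\gamma,1/(2\log n)\}$ of their targets. By Chebyshev's inequality and a union bound, it fails with probability at most

$$C(\gamma^{-2}+\log^2n)\,n^{-1+\epsilon/2}\le C\gamma^{-2}n^{-1+\epsilon}.$$

For small enough $c$, the event gives $|\widehat J_j-J_{R,j}|<\gamma/2$. The algorithm then selects a sink at each step, so it visits only ancestral sets. If $2/\log n<\zeta$, it also selects exactly the parents. The finitely many remaining $n$ are covered by enlarging $C$. □

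### A.7 PROOF OF THEOREM 6

*(i)* Fix an ancestral $R$ and a non-sink $j$ of $G[R]$. Under $\widetilde{\mathbb E}$ we have $V=\xi-\frac12\sum_{i\in R}a_i$, with $\xi\sim N(0,1)$. For each child $i\in R$ put $\delta_i=2\kappa_{ij}-a_i+a_j$. Add an index $0$ with $\delta_0=0$, and let $\delta=\max_i|\delta_i|\ge\eta$. Equation (11) with $q=2$ becomes

$$\ell_{R,j}=\text{const}+\mu\xi+r(\xi),\qquad
\mu=\frac{\bar\delta-a_j}2,\qquad
r(\xi)=\frac12\log\sum_i\pi_ie^{(\delta_i-\bar\delta)\xi}.$$

Here the $\pi_i$ are probability weights, bounded below in terms of $d$ and $L$, and $\bar\delta=\sum_i\pi_i\delta_i$. Their variance $\tau^2=\sum_i\pi_i(\delta_i-\bar\delta)^2$ lies between $c\delta^2$ and $\delta^2$.

We have $r(0)=r'(0)=0$ and $r''(0)=\tau^2/2$. The functions $2r''$ and $2r'''$ are central moments of a variable bounded by $\delta$. So $0\le r''\le\delta^2/2$ and $|r'''|\le4\delta^3$. For $z\in\{1,2,3\}$ it follows that

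$$e^{-zr(\xi)}=1-z\tau^2\xi^2/4+O(\delta^3|\xi|^3+\delta^4\xi^4).$$

Since $\mathbb E[\xi^2e^{-z\mu\xi}]=(1+z^2\mu^2)e^{z^2\mu^2/2}$, for small $\delta$ we obtain

$$\Lambda(-z)=-z\cdot\text{const}+z^2\mu^2/2-z\tau^2(1+z^2\mu^2)/4+O(\delta^3).$$

The contrast (6) removes the terms that are linear or quadratic in $z$. Hence

$$J_{R,j}-J_R^0=\tfrac32\mu^2\tau^2+O(\delta^3).$$

If $\delta\le1/(2L)$, then $|\mu|\ge1/(4L)$. The gap is therefore at least $c\delta^2$ for $\delta\le\delta_*$, where $\delta_*>0$ depends only on $d$ and $L$. On the compact set of parameters with $\delta\ge\delta_*$, the gap is continuous, and it is positive by Lemma 3. Together these bounds give $\gamma\ge c\eta^2$. Theorem 5 gives the error bound.

*(ii)* We specialize the construction of Anonymous (2026, Theorem 7). Take

$$\begin{aligned}
1\to2:&\quad\sigma_1^2=e^V,&B_{21}&=1,&\sigma_2^2&=e^{(1-\eta)V};\\
2\to1:&\quad\sigma_2^2=2e^{(1-\eta/2)V},&B_{12}&=\tfrac12e^{\eta V/2},&\sigma_1^2&=\tfrac12e^{(1-\eta/2)V}.
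\end{aligned}$$

Add $d-2$ isolated nodes of variance $e^V$ to each. Both models belong to $\mathcal M(\eta)$. With $y=\eta V$, the conditional covariances of $(X_1,X_2)$ are

$$e^V\begin{pmatrix}1&1\\1&1+e^{-y}\end{pmatrix}\qquad\text{and}\qquad
e^V\begin{pmatrix}\cosh(y/2)&1\\1&2e^{-y/2}\end{pmatrix}.$$

Their determinants agree. The conditional Kullback–Leibler divergence is $e^{y/2}(\cosh(y/2)-1)^2\le Cy^4e^{2|y|}$, whose expectation is $O(\eta^4)$. By Pinsker's inequality, the two laws of $(V_t,X_t)_{t\le n}$ are within total variation $O(\sqrt{n\eta^4})$. Any estimator errs on one of the two models with probability at least $(1-\mathrm{TV})/2$. □

### A.8 PROOF OF COROLLARY 7

Fix a signed DAG and an integer $L\ge1$. Consider the pooled laws of models on that DAG satisfying these conditions:

- $\theta$ is Gaussian, with $|\mathbb E\theta|\le L$ and $\|\Gamma\|\le L$;
- $\eta_{ij}\ge1/L$ on the edges named in Assumption 3;
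- $f(0)\ge1/L$, and $\|f\|_m\le(m+2)^{L(m+1)}$ for all $m$.

By the Arzelà–Ascoli theorem and the uniform tail bounds, every sequence of such parameters has a subsequence converging to parameters of the same kind. Along it, (3) converges pointwise by dominated convergence. Scheffé's lemma shows that this set of laws is compact in total variation, and hence in the uniform distance between distribution functions.

List these countably many sets in a fixed order. Return the ancestor relation attached to the first set within distance $n^{-1/4}$ of the empirical distribution function, or an arbitrary relation if there is none. By the Vapnik–Chervonenkis inequality and the Borel–Cantelli lemma, the true law is almost surely within $n^{-1/4}$ of the empirical one for all large $n$. The first set containing the true law is then accepted. The finitely many earlier sets have positive distance from the true law, so they are eventually rejected. By Theorem 2(i), the returned relation is correct. □

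### A.9 PROOF OF THEOREM 8

**Lemma 10 (unmixing).** *Let $\Sigma$ and $\Sigma'$ be integrable random positive definite matrices whose centred Gaussian mixtures agree. Suppose $\Sigma$ is a measurable function of $\Sigma_{jj}$, and $\Sigma'$ is a measurable function of $\Sigma'_{kk}$, for some indices $j$ and $k$. Then $\Sigma$ and $\Sigma'$ have the same law.*

*Proof.* The common characteristic function $\varphi(u)=\mathbb Ee^{-u^\top\Sigma u/2}$ is twice continuously differentiable. For all indices $i,l,m$,

$$\begin{aligned}
\varphi(te_i)&=\mathbb Ee^{-t^2\Sigma_{ii}/2},\qquad
\partial_l\varphi(te_i)=-t\,\mathbb E[\Sigma_{il}e^{-t^2\Sigma_{ii}/2}],\\
\partial_l\partial_m\varphi(te_i)&=\mathbb E[(t^2\Sigma_{il}\Sigma_{im}-\Sigma_{lm})e^{-t^2\Sigma_{ii}/2}].
\end{aligned}$$

Every term is integrable, since $\Sigma_{il}^2\le\Sigma_{ii}\Sigma_{ll}$. Uniqueness of Laplace transforms gives two facts.

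(a) The pair $(\Sigma_{ii},\mathbb E[\Sigma_{il}\mid\Sigma_{ii}])$ has the same law in both models.

(b) If $(\Sigma_{ii},\Sigma_{il},\Sigma_{im})$ has the same law in both models, so does $(\Sigma_{ii},\mathbb E[\Sigma_{lm}\mid\Sigma_{ii}])$.

We claim that $\Sigma'$ is almost surely a function of $\Sigma'_{jj}$. Assume $j\ne k$, since otherwise there is nothing to prove. Write $(x,y,z)=(\Sigma_{jj},\Sigma_{jk},\Sigma_{kk})$, and define $(x',y',z')$ likewise. By (a), $y=\mathbb E[y\mid x]$ has the law of $\mathbb E[y'\mid x']$, and $y'=\mathbb E[y'\mid z']$ has the law of $\mathbb E[y\mid z]$. With $\chi(t)=\sqrt{1+t^2}$, Jensen's inequality gives

$$\mathbb E\chi(y)=\mathbb E\chi(\mathbb E[y'\mid x'])\le\mathbb E\chi(y')=\mathbb E\chi(\mathbb E[y\mid z])\le\mathbb E\chi(y).$$

Strict convexity forces $y'=\mathbb E[y'\mid x']$. By (a), $(x,y)$ and $(x',y')$ have the same law. By (b), $\mathbb E[z'\mid x']$ has the law of $\mathbb E[z\mid x]=z$, which by (a) is the law of $z'$. Equality in Jensen's inequality now gives $z'=\mathbb E[z'\mid x']$. Since $\Sigma'$ is a function of $z'$, the claim follows.

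Both matrices are now functions of their $(j,j)$ entries, and these entries have the same law. Fact (a) shows that row $j$ is the same function in both models. Fact (b) then shows this for every entry. □

In each model of Theorem 8, a source has conditional variance $\nu_je^{a_jV}$, which determines $V$. Lemma 10 shows that the conditional covariances $\Sigma(V)$ and $\Sigma'(V')$ have the same law.

The function $\log\det\Sigma(v)=\sum_i\log\nu_i+v\sum_ia_i$ is affine and increasing, and the same is true for $\Sigma'$. After an increasing affine change of $V'$, which preserves the form (2), these two functions coincide. The state is then the same function of the covariance in both models. Hence $(V,\Sigma(V))$ and $(V',\Sigma'(V'))$ have the same law. By continuity, $\Sigma(v)=\Sigma'(v)$ on the support of $V$.

Anonymous (2026, Theorem 5) proves the following. Suppose two models (2) have equal covariances at three distinct state values, and the first has $2\kappa_{ij}\ne a_i-a_j$ on every edge. Then their DAGs agree, as do their coefficients and noise variances at those values. Log-affinity extends this equality to all $v$. Since $V$ and $V'$ have the same law, so do $(B,D)$ and $(B',D')$. □

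### A.10 PROOF OF PROPOSITION 9

*(a)* Let the state $(\log\sigma_1^2,\log\sigma_2^2)$ be standard Gaussian, and put $B_{21}=\sigma_1^{-2}$. The conditional covariance has $\Sigma_{12}=1$. It is reproduced by the reverse model

$$\sigma_2'^2=\Sigma_{22},\qquad B'_{12}=\sigma_2'^{-2},\qquad\sigma_1'^2=\det\Sigma/\Sigma_{22}.$$

This model is log-affine in the state $(\log\sigma_1'^2,\log\sigma_2'^2)$. In both directions the signal-to-noise ratio is $1/\det\Sigma$, which is not constant.

*(b)* Take a separated model with at least one edge, Gaussian $\theta$ and standard Gaussian $Z$. With $W=W_{[d]}$, differentiating (3) gives

$$\|p_{[d]}\|_m\le d^m\|f\|_m\,\mathbb E\big[(1+\|W\|)^{m+d}(1+\|W^{-1}\|)^m\big]\le e^{O(m^2)}.$$

Also $p_{[d]}(0)>0$. Under the weakened definition, the empty graph with $D'=I$ and $Z'$ distributed as $X$ is an admissible model with the same pooled law. Its topological orders include some that are invalid for $G$.

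*(c)* Take a separated chain $1\to2\to3$ with Gaussian $\theta$ and standard Gaussian $Z$. Put $Z'=(Z_1,Z_2,Z_3-Z_1)$. Then

$$X_3=B_{32}X_2+(\sigma_3/\sigma_1)X_1+\sigma_3Z_3' .$$

The new model has Gaussian log parameters, a tame innovation density and the extra edge $1\to3$. It still satisfies Assumption 3, because that edge is not the only directed path from $1$ to $3$. □
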